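# A SHORT PROOF OF THE FACTORISATION THEOREM FOR RECURSIVE CAUSAL MODELS WITH POSITIVE DENSITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kiiveri, Speed and Carlin showed that, for a strictly positive joint density over a finite recursive causal graph, a recursive factorisation, a local Markov property and two global Markov properties are equivalent. A self-contained proof is given which rests on one cancellation in a conditional density. The earlier proofs known to us require a separate theorem for the undirected part of the graph, such as that of Hammersley and Clifford or that of Pearl and Paz. No such theorem is needed here, and the equivalence of the undirected local and global properties for positive densities comes out as a special case.

*2020 Mathematics subject classification:* 62 H 22, 60 G 60.

*Keywords and phrases:* causal models, conditional independence, Markov properties, recursive factorisation.

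## Introduction

Graphs have been used to display causal relations between random variables since Wright (1921). Kiiveri, Speed and Carlin (1984) studied the conditional independences expressed by a graph with an undirected part, carrying the exogenous variables, and an acyclic directed part. Their main theorem says that a strictly positive density factorises according to such a graph if and only if it has any one of three Markov properties. Their proof takes the corresponding theorem for undirected graphs as known, referring to Speed (1979). It then adds the endogenous vertices by an induction with several cases, and needs a further argument about maximal families of separated sets.

For purely directed graphs, Lauritzen, Dawid, Larsen and Leimer (1990) gave a sharper criterion and a much simpler proof, using ancestral sets and moral graphs. Frydenberg (1990) treated chain graphs, which include the graphs considered here. In this approach the undirected part still needs a theorem of its own. One uses either the Hammersley-Clifford theorem, see Besag (1974), or the induction over separating sets of Pearl and Paz (1987). Lauritzen (1996, Chapter 3) gives an account of all of these results.

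Why should a separate theorem be needed? To show that a set $c$ of variables is independent of a set $r$ given the remaining ones, one usually writes the density as a product of two factors, one not involving $c$ and the other not involving $r$. For the exogenous variables, the existence of such a product is the undirected global Markov property itself. Our observation is that a different product may be used for each single vertex $w$ of $r$, and that the local Markov condition at $w$ supplies one at once. The directed and undirected parts can then be handled by the same calculation.

Section 2 contains the definitions, one lemma and the complete proof, which uses nothing beyond the Fubini-Tonelli theorem. In Section 3 we examine an ambiguity in the original definition of configuration $[>]$ for sets. Section 4 sets out what has been taken from earlier proofs and what has been removed.

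## 2. General results

We keep the notation of Kiiveri *et al.* (1984) as far as possible, and write $v$ for $\{v\}$.

2.1. *Causal graphs.* A *recursive causal graph* has a finite vertex set $V$, divided into *exogenous* vertices $V_x$ and *endogenous* vertices $V_n$. Each edge joins two distinct vertices. It is either an undirected edge between exogenous vertices or an arrow ending at an endogenous vertex, and there are no directed cycles. Two vertices joined by an edge of either kind are *adjacent*.

For $h\in V_x$, let $\partial h$ be the set of exogenous vertices adjacent to $h$. For $j\in V_n$, let $B_j$ consist of $j$ and all vertices which can be reached from $j$ by following arrows, and put

$$D_j=\{i: i\to j\},\qquad A_j=V\setminus B_j,\qquad \bar D_j=D_j\cup j,\qquad \bar A_j=A_j\cup j.$$

We call $S\subseteq V$ *ancestral* if it contains $V_x$ and contains $D_j$ for each $j\in S\cap V_n$. Clearly $V_x$ is ancestral. An arrow which starts in $B_j$ ends in $B_j\setminus j$, and so outside $\bar A_j$. Hence $\bar A_j$ is ancestral too, and no arrow within $\bar A_j$ starts at $j$.

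List the endogenous vertices in non-increasing order of $|B_j|$, and let $P_j$ consist of $V_x$ and the vertices listed before $j$. If $k\in B_j\setminus j$ then $B_k\subsetneq B_j$, so $k$ is listed after $j$. Therefore

$$D_j\subseteq P_j\subseteq A_j. \tag{2.1}$$

A *chain in* $S$ is a sequence of one or more vertices of $S$, not necessarily distinct, in which consecutive terms are adjacent. Let $a$, $b$ and $d$ be disjoint subsets of $S$. We say that $d$ *separates* $a$ and $b$ in $S$ if every chain in $S$ from $a$ to $b$ meets $d$. By a $[>]$ *at* $d$ we mean a triple of distinct vertices $i\to k\leftarrow i'$ with $k\in d$, where $i$ and $i'$ are non-adjacent and lie outside $d$. The sets $a$, $b$, $d$ are *in configuration* $[>]$ in $S$ if some chain in $S$ from $a$ to $b$ includes such a triple.

Given $d$, call a chain *open* if each of its terms lying in $d$ is the middle one of three consecutive terms forming a $[>]$ at $d$. Thus an open chain has its ends outside $d$, and it either misses $d$ or includes a $[>]$ at $d$.

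EXAMPLE 1. Take the exogenous path $1-2-3-4-5$ and endogenous vertices $6$ and $7$, with $1\to6\leftarrow3$ and $5\to7\leftarrow6$. Then $\bar A_6=\{1,\ldots,6\}$. For $d=\{3\}$, the vertices reached from $6$ by open chains in $\bar A_6$ are $1$, $2$ and $6$.

2.2. *Factorisation of joint densities.* Attach a random variable to each vertex, and suppose that these variables have a strictly positive joint density $(V)$ with respect to a product $\mu$ of $\sigma$-finite measures $\mu_v$. We write $\int_a$ for integration over the variables in $a$. The marginal and conditional densities are

$$(a)=\int_{V\setminus a}(V),\qquad (a\mid b)=\frac{(a\cup b)}{(b)}.$$

They are positive and finite $\mu$-almost everywhere, and all identities below are meant $\mu$-almost everywhere.

A non-negative measurable function is *free of* $a$ if it equals one which does not involve the variables in $a$. *A function which is free of each vertex of $a$ is free of $a$.* Null sets cause no trouble here. Indeed, for each $w\in a$ in turn, average over the variable at $w$, using a probability measure with the same null sets as $\mu_w$. By Fubini's theorem each averaging leaves the function unchanged almost everywhere, and the final result does not involve $a$.

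The density $(V_x)$ is *locally Markov* if

$$(V_x)=(h\mid\partial h)\,(V_x\setminus h)\qquad\text{for all } h\in V_x. \tag{2.2}$$

It is *globally Markov* if $(a\cup b\cup d)=(a\cup d)(b\cup d)/(d)$ whenever $d$ separates $a$ and $b$ in $V_x$. The global condition includes the local one, since $\partial h$ separates $h$ from the remaining exogenous vertices. We do not assume the converse.

LEMMA. *Let $(V)$ be strictly positive, and let $c$ and $d$ be disjoint subsets of $S\subseteq V$. Suppose that for each $w\in S\setminus(c\cup d)$ we have $(S)=f_wg_w$, where $f_w$ and $g_w$ are positive functions, $f_w$ is free of $c$, and $g_w$ is free of $w$. Then*

$$(a\mid b)=(a\mid d)\qquad\textit{whenever } a\subseteq c \textit{ and } d\subseteq b\subseteq S\setminus c.$$

PROOF. Put $K=(c\mid S\setminus c)$. For each $w\in S\setminus(c\cup d)$,

$$K=\frac{f_wg_w}{\int_c f_wg_w}=\frac{g_w}{\int_c g_w}$$

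is free of $w$. So $K$ is a function of the variables in $c\cup d$ alone. Integrating $(S)=K\cdot(S\setminus c)$ over $S\setminus(a\cup b)$ now gives $(a\mid b)=\int_{c\setminus a}K$. The right-hand side is the same for every $b$, including $b=d$. ∎

EXAMPLE 1 (continued). Suppose that $(123456)=(12345)(6\mid13)$ and that $(12345)$ is locally Markov. Using (2.2) at $4$ and at $5$, we get

$$(123456)=(4\mid35)\,\big[(1235)(6\mid13)\big]=(5\mid4)\,\big[(1234)(6\mid13)\big].$$

The first product shows that $(126\mid345)$ is free of $4$, and the second that it is free of $5$. Hence $(126\mid345)=(126\mid3)$.

2.3. *The main theorem.* The calculation in the example works in general.

THEOREM (Kiiveri, Speed and Carlin). *For a strictly positive joint density $(V)$ over a recursive causal graph, the following are equivalent.*

(1) *The density $(V_x)$ is Markov (in the local or the global sense; either may be taken), and*

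$$(V)=(V_x)\prod_{j\in V_n}(j\mid D_j). \tag{RCF}$$

(2) *Let $S$ be $V_x$ or one of the sets $\bar A_j$, and let $a_1,\ldots,a_m,d$, where $m\geqslant2$, be pairwise disjoint sets such that*

(i) $a_1\cup\cdots\cup a_m\cup d=S$;

(ii) *for $k\neq l$, the set $d$ separates $a_k$ and $a_l$ in $S$, and $a_k$, $a_l$, $d$ are not in configuration $[>]$ in $S$.*

*Then*

$$(a_1\cup\cdots\cup a_m\cup d)=\frac{\prod_{l=1}^m(a_l\cup d)}{(d)^{m-1}}. \tag{GM}$$

(3) *Statement* (2) *holds with $\subseteq$ in place of $=$ in* (i).

(4) *The density $(V_x)$ is locally Markov, and for every $j\in V_n$*

$$(\bar A_j)=\frac{(\bar D_j)(A_j)}{(D_j)}. \tag{LM}$$

PROOF. (1) *implies* (3). In either sense of (1) we have (2.2). Integrate the variables outside the ancestral set $S$ out of (RCF), in the reverse of their listed order. An arrow from a vertex $j\notin S$ ends at a later vertex outside $S$. So when its turn comes, $j$ occurs only in the factor $(j\mid D_j)$, which integrates to $1$. This leaves

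$$(S)=(V_x)\prod_{j\in S\cap V_n}(j\mid D_j). \tag{2.3}$$

Fix $k$, and let $c$ be the set of endpoints of open chains in $S$ which start in $a_k$. Then $c$ contains $a_k$ and misses $d$, and by (ii) it misses every other $a_l$.

Let $w\in S\setminus(c\cup d)$. No $i\in c$ is adjacent to $w$, since appending $w$ to an open chain ending at $i$ would put $w$ in $c$. Nor can we have $i\to j\leftarrow w$ with $i\in c$ and $j\in S$, since appending $j,w$ would do the same, whether or not $j\in d$. Hence every factor $(j\mid D_j)$ in (2.3) is free of $c$ or free of $w$. The factor $(V_x)$ is free of $w$ if $w$ is endogenous. Otherwise it equals $(w\mid\partial w)(V_x\setminus w)$, where the first factor is free of $c$ and the second is free of $w$.

The lemma therefore applies, and gives

$$(a_k\mid a_1\cup\cdots\cup a_{k-1}\cup d)=(a_k\mid d).$$

Multiplying these identities for $k=1,\ldots,m$, and then multiplying by $(d)$, we obtain (GM).

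(3) *implies* (2). This is a special case.

(2) *implies* (4). Given $v\in V$, take $S=V_x$ and $d=\partial v$ if $v$ is exogenous, and $S=\bar A_v$ and $d=D_v$ otherwise. In both cases no arrow within $S$ starts at $v$, and $d$ is the set of vertices of $S$ adjacent to $v$.

Let $w\in S\setminus(v\cup d)$ and put $e=S\setminus\{v,w\}$. Then $e$ separates $v$ and $w$ in $S$. There is no $[>]$ at $e$ in $S$, for its two arrows would have to start at $v$ and $w$. So (GM) gives

$$(S)=(S\setminus v)\cdot\frac{(S\setminus w)}{(S\setminus\{v,w\})}. \tag{2.4}$$

By the lemma with $c=\{v\}$ we have $(v\mid S\setminus v)=(v\mid d)$. This is (2.2) if $v$ is exogenous and (LM) if $v$ is endogenous.

(4) *implies* (1). By (2.1), integrating (LM) over $A_j\setminus P_j$ gives $(j\mid P_j)=(j\mid D_j)$. Substituting this in the telescoping product $(V)=(V_x)\prod_{j\in V_n}(j\mid P_j)$ gives (RCF). Thus (1) holds in the local sense. It then holds in the global sense too, by the first implication with $S=V_x$ and $m=2$. ∎

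REMARK. When $V_n$ is empty, the theorem says that the local and global Markov conditions agree for strictly positive densities over a finite undirected graph. This is the result which Kiiveri *et al.* assume. No continuity or discreteness has been needed.

## 3. Configuration [>]

The original definition of configuration $[>]$ for three sets can be read in more than one way. In 2.1 we allowed any chain which includes a suitable triple. One might instead require the chain to meet $d$ only in such triples, and then more families would satisfy (ii). The proof covers both readings, because it derives a strong form of the global property and uses only a weak one.

COROLLARY. *For a strictly positive density over a recursive causal graph, each of the following is equivalent to the conditions of the theorem.*

(5) (GM) *holds for all pairwise disjoint subsets $a_1,\ldots,a_m,d$ of any ancestral set $S$ such that no open chain in $S$ joins two different sets $a_k$ and $a_l$.*

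(6) *Equation* (2.4) *holds whenever $v$ and $w$ are distinct non-adjacent vertices of $S$, where either $S=V_x$, or $v\in V_n$ and $S=\bar A_v$.*

PROOF. The argument that (1) implies (3) used only that $S$ is ancestral and that no such open chain exists. So (1) implies (5), and (5) implies (3). The argument that (2) implies (4) passed through (6). ∎

Nor does it matter whether chains may repeat vertices, since a shortest open chain between two vertices has no repetitions. A repetition outside $d$ could simply be cut out. Failing that, a segment $i,k,\ldots,k,i'$ with $k\in d$ could be replaced by $i,i'$ if these two are adjacent, and by $i,k,i'$ if they are not.

The original definition uses the same letters for the ends of the chain and the outer vertices of the triple. These cannot be required to coincide, for the theorem would then be false.

EXAMPLE 2. Let $1$ and $2$ be exogenous and non-adjacent, and take the arrows $1\to3\to4\leftarrow2$. In $\bar A_4=V$ the vertex $4$ separates $1$ and $2$, and no triple has $1$ and $2$ as its outer vertices. Let $X_1,X_2,U_3,U_4$ be independent standard Gaussian variables, and put

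$$Y_3=X_1+U_3,\qquad Y_4=Y_3+X_2+U_4.$$

Then (1) holds, but the conditional covariance of $X_1$ and $X_2$ given $Y_4$ is $-1/4$.

Kiiveri *et al.* obtain (LM) by applying (GM) directly to $\{j\}$, $A_j\setminus D_j$ and $D_j$. This is valid when only open chains are counted. Our last example shows why we went through (2.4) instead.

EXAMPLE 3. Let $1$ and $2$ be exogenous and non-adjacent, and take the arrows $1\to3\leftarrow2$, $1\to4\leftarrow2$ and $3\to5\leftarrow4$. For $j=5$ the three sets are $\{5\}$, $\{1,2\}$ and $\{3,4\}$. The chain $5,3,1,4,2$ includes the triple $1\to4\leftarrow2$, so with the definition in 2.1 this family does not satisfy (ii).

## 4. Relation to earlier proofs

The shortest earlier route to the theorem known to us combines the method of Lauritzen *et al.* (1990) with the undirected theory. With references to the account in Lauritzen (1996), its passage from (1) to (3) has four steps.

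(a) The factorisation is restricted to an ancestral set (Proposition 3.22).

(b) The local condition on $(V_x)$ is converted into the global one. For this one derives the pairwise Markov property (Proposition 3.4), proves the intersection property of conditional independence (Proposition 3.1), and carries out the Pearl-Paz downward induction on the size of the separating set, with its two cases (Theorem 3.7). Alternatively one proves the Hammersley-Clifford theorem by Möbius inversion (Theorem 3.9).

(c) The moral graph is used to sort the factors into two groups (Lemma 3.21 and Proposition 3.8).

(d) Conditional independence is deduced from the resulting product, and the unwanted variables are integrated out.

We have kept (a), and also (c) in substance, since open chains are a way of following paths in the moral graph without constructing it. Both ideas belong to Lauritzen *et al.* (1990). Our proof that (4) implies (1) is the usual chain rule argument. The lemma is the calculation (d), together with the remark that a function free of each of several variables is free of them all. That remark is the elementary fact behind the intersection property, and it is all that remains of (b). The induction over separating sets and the expansion over cliques are both gone, as are the case analysis and the maximal families of the original proof.

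Other treatments of (b) exist. The closest to ours is that of Younes (2024, Propositions 14.17 and 14.18) for undirected graphs. He shows that, for a positive distribution, independence of a set from the rest given its boundary passes to disjoint unions, builds up from single vertices by induction, and then deduces the global property. Borkar (online first) gives a short proof of the Hammersley-Clifford theorem by a change of measure. Either could serve as step (b), with (a), (c) and (d) still to be carried out.

The cancellation in the lemma is itself familiar from the calculation of conditional distributions of Markov fields, as in Besag (1974). Our contribution is to invoke the local condition at the vertices *outside* $c$, one at a time, within the cancellation which the directed factors require anyway. The saving over Lauritzen *et al.* (1990) therefore concerns graphs with undirected edges. When there are none, their proof does not need step (b), and it does not need positivity either.

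## References

J. Besag (1974), 'Spatial interaction and the statistical analysis of lattice systems', *J. Roy. Statist. Soc. Ser. B* **36**, 192–236.

V. S. Borkar (online first), 'A simple proof of the Hammersley-Clifford theorem', *Applicationes Mathematicae*.

M. Frydenberg (1990), 'The chain graph Markov property', *Scand. J. Statist.* **17**, 333–353.

H. Kiiveri, T. P. Speed and J. B. Carlin (1984), 'Recursive causal models', *J. Austral. Math. Soc. Ser. A* **36**, 30–52.

S. L. Lauritzen (1996), *Graphical models* (Clarendon Press, Oxford).

S. L. Lauritzen, A. P. Dawid, B. N. Larsen and H.-G. Leimer (1990), 'Independence properties of directed Markov fields', *Networks* **20**, 491–505.

J. Pearl and A. Paz (1987), 'Graphoids: a graph-based logic for reasoning about relevance relations', *Advances in artificial intelligence II*, pp. 357–363 (North-Holland, Amsterdam).

T. P. Speed (1979), 'A note on nearest-neighbour Gibbs and Markov probabilities', *Sankhyā Ser. A* **41**, 184–197.

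S. Wright (1921), 'Correlation and causation', *J. Agric. Research* **20**, 557–585.

L. Younes (2024), *Introduction to machine learning* (arXiv:2409.02668).
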